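# AN INTRINSIC CRITERION AND A CONVEX NORMAL FORM FOR SEMIALGEBRAIC AMENABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is amenable when it can be written locally as a convex function of a $\mathcal C^1$ mapping, with a constraint qualification. We show that a lower semicontinuous semialgebraic function has such a representation exactly when it is subsmooth and its domain has no cusp. In that case, after a linear tilt, it is convex in suitable $\mathcal C^1$ coordinates. The same holds in every polynomially bounded o-minimal structure. In an arbitrary o-minimal structure it holds for closed sets and for functions that are Lipschitz on their domains, and this restriction cannot be dropped. The proof also shows that every definable locally Lipschitz function on $\mathbb R^n$ is a difference of convex functions, and that the subtracted function can be taken $\mathcal C^1$ exactly when the given one is lower-$\mathcal C^1$. The convex functions and coordinates obtained are not asserted to be definable.

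**Keywords.** Amenable sets and functions, subsmoothness, lower-$\mathcal C^1$ functions, differences of convex functions, o-minimal structures, composite optimization.

## 1. Introduction.

A constrained minimization problem can be encoded in one lower semicontinuous function $f:\mathbb R^n\to(-\infty,\infty]$ that is infinite at the infeasible points. Much of what can be calculated about $f$ depends on expressing it locally as $g\circ F$, with $g$ convex, $F$ smooth, and a constraint qualification in force. Poliquin and Rockafellar [1] named such functions *amenable* and built a calculus for them, which has become standard [2].

The definition asks that a representation exist, but gives no way to find one or rule one out. Section 2 of [1] points to the need for criteria. It also considers picturing amenable functions as convex functions seen in curvilinear coordinates, and sets that picture aside as apparently too narrow.

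Answers are known when second derivatives are bounded. The finite composites with $F$ of class $\mathcal C^2$ are the functions made locally convex by adding a multiple of $|x|^2$; see Rockafellar [3] and [2, Chapter 10]. Lytchak [4] showed that a set of positive reach is $\mathcal C^{1,1}$ equivalent to a convex set around each point where its tangent cone has maximal dimension. In both cases the single function $|x|^2$ absorbs every error, and it cannot do so for $\mathcal C^1$ mappings. For $\mathcal C^1$ amenable sets, Lewis, Nicolae and Tian [5] found a geometric condition that is necessary but not sufficient.

Our goal is to settle both questions for semialgebraic functions, and more generally for functions definable in an o-minimal structure [6]. Suppose that $f$ is definable, and that either the structure is polynomially bounded or $f$ is Lipschitz on its domain near $\bar x$. Theorem 5.1 shows that each of the following is equivalent to amenability at $\bar x$.

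**Criterion:** $f$ is subsmooth around $\bar x$, and the tangent cone to $\operatorname{dom}f$ at $\bar x$ has the same dimension as $\operatorname{dom}f$ has there.

**Normal form:** $f(x)=g(\Psi(x))+\langle v,x\rangle$ near $\bar x$, with $g$ convex and $\Psi$ a $\mathcal C^1$ diffeomorphism. One can take $v=0$ unless $\bar x$ is a stationary point.

In particular, every definable amenable set is locally diffeomorphic to a convex set. Examples show that neither definability nor the additional hypothesis can be omitted.

The main work is a decomposition theorem, valid in every o-minimal structure (Corollary 4.3). Every definable locally Lipschitz function on $\mathbb R^n$ is a difference $g-h$ of convex functions. Moreover, $h$ can be taken $\mathcal C^1$ exactly when the function is lower-$\mathcal C^1$ in the sense of Spingarn [7]. The second statement is the first-order counterpart of the theorem in [3]. We have found neither statement in the literature, even for semialgebraic functions. The classical results of Hartman [8] and Veselý and Zajíček [9] treat compositions and continuous selections of functions already known to be differences of convex functions.

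The proof first bounds the Hessian by finitely many rank-one forms attached to bounded definable functions. This estimate is in the spirit of the anisotropic bounds behind Mostowski's Lipschitz stratifications [10], but is proved directly. We then put a convex crease along each level set of those functions, by a device of Zajíček [11], and average over the levels. The averaging may leave the structure, so we do not claim that $g$, $h$ or $\Psi$ is definable. The narrower class of fully amenable functions in [1] is not characterized here.

## 2. Subsmooth Functions

Throughout, $f$ is lower semicontinuous and $\bar x\in\operatorname{dom}f$. We write $\partial f(x)$ for the set of regular subgradients, that is, the vectors $v$ with $f(x')\ge f(x)+\langle v,x'-x\rangle+o(|x'-x|)$. For a set $C$ with indicator $\delta_C$, we write $N(x|C)=\partial\delta_C(x)$, and $T(x|C)$ for the contingent cone.

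**Definition 2.1** [1]. *The function $f$ is amenable at $\bar x$ if $f=g\circ F$ near $\bar x$, where $F$ is a $\mathcal C^1$ mapping into some $\mathbb R^m$, $g$ is proper, lower semicontinuous and convex, and*
$$y\in N(F(\bar x)|\operatorname{dom}g),\quad \nabla F(\bar x)^*y=0\quad\Longrightarrow\quad y=0.\tag{2.1}$$
*A closed set is amenable if its indicator is.*

By [1, Theorems 2.9 and 2.11, formula (2.6)], at all $x\in\operatorname{dom}f$ near $\bar x$ the regular subgradients then coincide with Clarke's, and
$$\partial f(x)=\nabla F(x)^*\partial g(F(x)).\tag{2.2}$$

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(r)\to0$ as $r\searrow0$.

**Definition 2.2.** *The function $f$ is subsmooth around $\bar x$ if there are a neighborhood $V$ of $\bar x$ and a modulus $\omega$ such that*
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\omega(|x'-x|)(1+|v|)|x'-x|\quad\text{for }x,x'\in V,\ v\in\partial f(x).\tag{2.3}$$

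For an indicator, this is the subsmoothness of Aussel, Daniilidis and Thibault [12] at all points near $\bar x$. For a locally Lipschitz function it is the lower-$\mathcal C^1$ property [7], [12]: locally $f(x)=\max_{s\in S}\varphi(x,s)$, with $S$ compact and $\varphi,\nabla_x\varphi$ continuous. The weight $1+|v|$ is suggested by Poliquin's primal-lower-nice functions [13].

Now fix an o-minimal structure on the real field. It is *polynomially bounded* if every definable function on $\mathbb R$ grows at most like a power at infinity. The semialgebraic and the globally subanalytic sets are examples. We freely use $\mathcal C^k$ cell decomposition, definable choice, uniform finiteness in definable families, and dimension theory [6]. A definable set is null if and only if it is nowhere dense. If it is also bounded, it has finite $\mathcal H^{n-1}$ measure.

For definable $C$ one has $\dim T(\bar x|C)\le\dim_{\bar x}C$, the local dimension. Indeed, for every neighborhood $V$ of $\bar x$, the set $T(\bar x|C)\times\{0\}$ lies in the frontier of $\{((x-\bar x)/t,t)\mid x\in C\cap V,\ t>0\}$.

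**Definition 2.3.** *A definable set $C$ is cusp-free at $\bar x$ if $\dim T(\bar x|C)=\dim_{\bar x}C$.*

**Example 2.4.** *The set $\{(u,t)\mid |t|\le u^2\}$ is subsmooth around the origin but not cusp-free there.*

**Example 2.5.** *A semialgebraic locally Lipschitz function can be Clarke regular everywhere without being subsmooth.*

Take a nonconvex semialgebraic $\mathcal C^1$ function $\alpha$ with $|\alpha'|\le1$ and $\alpha(s)=|s|$ for $|s|\ge1$. Put $f(u,t)=u^2\alpha(t/u^2)$ and $f(0,t)=|t|$. This function is $\mathcal C^1$ off the origin. At the origin it is $|t|+O(u^2)$, with Clarke subdifferential $\{0\}\times[-1,1]$. However, its slope drops by a fixed amount along arbitrarily short vertical segments.

**Proposition 2.6.** *If $f$ is amenable at $\bar x$, it is subsmooth around $\bar x$. If it is also definable, $\operatorname{dom}f$ is cusp-free at $\bar x$.*

**Proof.** Let $D=\operatorname{dom}g$. There is a constant $K$ such that $|y|\le K(1+|\nabla F(x)^*y|)$ for $x$ near $\bar x$ and $y\in\partial g(F(x))$. Otherwise, normalizing a violating sequence and using that $g$ is locally bounded below would give a unit vector contradicting (2.1). Now (2.3) follows from (2.2), the inequality $f(x')-f(x)\ge\langle y,F(x')-F(x)\rangle$, and the uniform continuity of $\nabla F$ near $\bar x$.

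By (2.1), $F$ is transversal to $\operatorname{aff}D$. So $S=F^{-1}(\operatorname{aff}D)$ is locally a $\mathcal C^1$ manifold, and it contains $\operatorname{dom}f$. By (2.1) and separation, some $e$ satisfies $F(\bar x)+\nabla F(\bar x)e\in\operatorname{ri}D$. This $e$ is tangent to $S$. Every $\mathcal C^1$ curve in $S$ leaving $\bar x$ with velocity close to $e$ stays initially in $\operatorname{dom}f$. Hence $\dim T(\bar x|\operatorname{dom}f)=\dim S\ge\dim_{\bar x}\operatorname{dom}f$. $\square$

## 3. Hessian Estimates

Functions of $x$ may now depend on a parameter $a$ in a definable set. Derivatives are taken in $x$, and $K$ denotes various constants independent of $x$ and $a$. A statement holds *generically* if it holds outside a definable set whose slices, for each $a$, are nowhere dense. We write $\alpha\ll\beta$ if for every $\varepsilon>0$ there is a constant $L(\varepsilon)$ with $\alpha\le\varepsilon\beta+L(\varepsilon)$. Exceptional sets are not allowed to depend on $\varepsilon$.

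For functions of one variable $s$ we often *cut*. This means partitioning each slice of the domain definably into a bounded number of open intervals and points, and discarding the points. Then $d(s)$ denotes the distance to the nearest endpoint. By cutting, finitely many definable functions can be made $\mathcal C^k$, monotone, and convex or concave on each interval. A convex or concave function with values in $[-1,1]$ has derivative at most $2/d$ in absolute value.

If the structure is polynomially bounded, every positive definable function $\varphi(s,a)$ satisfies, after cutting,
$$|\dot\varphi|\le K\varphi/d.\tag{3.1}$$
Indeed, by the preparation theorem [14], on each of finitely many definable pieces $\varphi=c(a)|s-\theta(a)|^r u(s,a)$, with $r$ constant, $c,\theta,u$ definable, and $|u-1|<1/2$. Cut at $\theta(a)$, and so that $u$ is convex or concave.

By a *potential* we mean a member of one of two classes, fixed in advance:

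- $\mathcal P_0$, the bounded definable functions;
- $\mathcal P_1$, the logarithms of positive definable functions, used only when the structure is polynomially bounded.

Potentials are extended by $0$ where undefined. Both classes have the following properties.

**(P1)** Potentials are generically $\mathcal C^1$ and have definable derivatives. The composite of a potential with a definable mapping is a potential.

**(P2)** If each of $q_1,\dots,q_k$ is a potential or a bounded definable function, and $K$ is given, then some potential $p$ satisfies $K\sum|\nabla q_i|\le|\nabla p|$ generically.

**(P3)** For a potential $p$ and a ball $B$, the measure of $\{x\in B\mid|\nabla p(x,a)|>R\}$ tends to $0$ as $R\to\infty$, uniformly in $a$.

For (P2), define $p$ piecewise as a large integer multiple of the $q_i$ with the largest gradient. In $\mathcal P_1$, first replace each bounded definable $q_i$ by $\log(q_i+\text{const})$. For (P3), work on lines parallel to the axes, using piecewise monotonicity in $\mathcal P_0$ and (3.1) in $\mathcal P_1$.

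**Definition 3.1.** *A system of forms is a definable set $\mathcal M$ of triples $(x,M,a)$, with $x\in\mathbb R^n$ and $M$ a symmetric $n\times n$ matrix. A family of paths in $\mathcal M$ is a definable mapping $(s,b)\mapsto(x(s,b),M(s,b),a(b))\in\mathcal M$, with $s$ real. The system has property (A) if for every family of paths some potential $p(s,b)$ satisfies, generically in $s$,*
$$|M\dot x|\le|\dot p|.\tag{A}$$
*It has property (B) if for every family of paths some potential satisfies, generically in $s$ where $\dot x\ne0$,*
$$\langle M\dot x,\dot x\rangle/|\dot x|^2\ll|\dot p|/|\dot x|.\tag{B}$$

Both properties pass to definable subsets. They may be checked after cutting and definably reparametrizing each interval.

An *elementary field* is a matrix field $w\,\nu\otimes\nu$, where $\nu=\nabla p/|\nabla p|$ for a potential $p$, and $w$ is definable with $0\le w\le|\nabla p|$. It is taken to be $0$ except where $p$ is locally $\mathcal C^1$ with $\nabla p\ne0$. We call it *negligible* if $w\ll|\nabla p|$.

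**Theorem 3.2** (rank-one bound). *If $\mathcal M$ has property (A), there is a finite sum $E(x,a)$ of elementary fields such that, generically in $x$,*
$$M\le E(x,a)\quad\text{for all }M\text{ with }(x,M,a)\in\mathcal M.$$
*If there is no parameter $a$ and (B) also holds, the elementary fields can be taken negligible.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. Let $m(x,a)$ be the supremum of the operator norms of the matrices attached to $(x,a)$. Let $\mu(x,a)\le m(x,a)$ be the supremum of their positive eigenvalues. Empty suprema are $0$.

*Step 1: a potential bounding $m$.* For any definable selection $M$ of these matrices, possibly with extra parameters, apply (A) to the lines parallel to each axis. By (P2), some potential satisfies $|M|\le|\nabla p|$ generically. If $m(\cdot,a)$ were infinite on a ball, a selection with $|M(x,R)|\ge R$ would contradict (P3). So $m$ is generically finite. A selection with $|M|\ge m/2$ now gives a potential $p$ with
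$$m\le\lambda:=|\nabla p|\quad\text{generically}.\tag{3.2}$$

*Step 2: under (B), we can also arrange $\mu\ll\lambda$.* Where $\mu>0$, select definably a matrix $M(x)$ and a unit vector $e(x)$ with $\langle Me,e\rangle\ge\mu/2$. Put $\rho=\langle Me,e\rangle/(8|M|)$. Then $\mu/(16m)\le\rho\le1/8$, and
$$\langle Mz,z\rangle\ge\mu/4\quad\text{for }z=e+\rho y,\ |y|\le1.$$
Apply (B) to this selection along all lines $s\mapsto x_0+sz$, with $z\neq0$ and $x_0\perp z$. We get a potential $P(x,z)$ that, outside a definable null set, is $\mathcal C^1$ and satisfies $\langle M(x)z,z\rangle/|z|^2\ll|\nabla_xP|$. Put $Q(x,y)=P(x,e(x)+\rho(x)y)$. Outside a definable null set of pairs $(x,y)$ with $|y|\le1$, we then have
$$\mu\ll|\nabla_xP|,\qquad|\nabla_xP|\le|\nabla_xQ|+\rho^{-1}(|\nabla e|+|\nabla\rho|)\,|\nabla_yQ|.\tag{3.3}$$

Let $Y_x$ be the set of nonexceptional $y$ in the unit ball with $|\nabla_yQ(x,y)|\le K_0$. By (P3), for large $K_0$ and generic $x$ it fills half the ball. One finite grid $\{y_j\}$ meets all these sets. Indeed, lines parallel to the axes meet $Y_x$ in a bounded number of intervals. Replacing the $n$ integrations one at a time by Riemann sums of mesh $\eta$ therefore changes the volume of $Y_x$ by at most $K\eta$.

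By (P2), enlarge $\lambda=|\nabla p|$ so that
$$\lambda\ge m+\sum_j|\nabla_xQ(\cdot,y_j)|+K_0(|\nabla e|+|\nabla\rho|).$$
At a grid point in $Y_x$, (3.3) gives $|\nabla_xP|\le\lambda/\rho\le16\lambda^2/\mu$. Hence $\mu^2\le16\varepsilon\lambda^2+L(\varepsilon)\mu$, and so $\mu\le4\sqrt\varepsilon\,\lambda+L(\varepsilon)$.

*Step 3: elimination of one variable.* Discard the exceptional points, and those with $\mu=0$, where nothing needs proof. At the remaining points $p$ is locally $\mathcal C^1$ in $x$ and $\nu=\nabla p/\lambda$ is defined.

By compactness there are $c\in(0,1)$ and finitely many unit vectors such that, for any unit $\nu$ and symmetric $M$, one of these vectors $e$ satisfies
$$|\langle\nu,e\rangle|\ge c,\qquad|\langle Me,e\rangle|\ge c|M|.$$
Elementary fields are positive semidefinite. We may therefore split $\mathcal M$ according to $e$ and add the bounds obtained for the parts. Fix one part, and let $\pi$ be the orthogonal projection onto $e^\perp\cong\mathbb R^{n-1}$.

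Put $\kappa=4c^{-2}\sqrt{\mu\lambda}$. Then $\kappa\,\nu\otimes\nu$ is an elementary field for a multiple of $p$, and it is negligible when $\mu\ll\lambda$. Since $c^2\kappa/2\ge2\mu$ and $\langle Me,e\rangle\le\mu$,
$$\Delta:=\kappa\langle\nu,e\rangle^2-\langle Me,e\rangle\ \ge\ \tfrac12c^2\kappa+|\langle Me,e\rangle|\ \ge\ \tfrac12c^2(\kappa+|M|).\tag{3.4}$$

For $\xi\in e^\perp$ let $\ell=\ell(\xi)$ be the vector with $\pi\ell=\xi$ and $\langle\nu,\ell\rangle=0$, so that $|\ell|\le|\xi|/c$. Define a quadratic form $M'$ on $e^\perp$ by
$$\langle M'\xi,\xi\rangle=\max_{\pi z=\xi}\big\{\langle Mz,z\rangle-\kappa\langle\nu,z\rangle^2\big\}=\langle M\ell,\ell\rangle+\langle M\ell,e\rangle^2/\Delta.$$
Thus
$$M\le\kappa\,\nu\otimes\nu+\pi^*M'\pi.\tag{3.5}$$
The maximizer $\ell+\Delta^{-1}\langle M\ell,e\rangle e$ has norm at most $K|\xi|$. From this, (3.4) and polarization,
$$|M'\xi|\le K|M\ell|,\qquad\langle M'\xi,\xi\rangle\le\min\big\{K\mu|\xi|^2,\ \langle M\ell,\ell\rangle+K|M\ell|^2/\kappa\big\}.\tag{3.6}$$

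Let $\mathcal M'$ consist of all the triples $(\pi x,M',a)$ so obtained. Elementary fields on $e^\perp$ pull back under $\pi$ to elementary fields. By (3.5) and induction, it remains to show that $\mathcal M'$ inherits (A) and (B).

*Step 4: the inherited properties.* By definable choice, a family of paths $(u,M')$ in $\mathcal M'$ lifts to a family $(x,M)$ in the part under consideration. Write $\dot x=\ell+\sigma e$, with $\ell=\ell(\dot u)$. The potential $p(x(s,b),a(b))$ has derivative $\lambda\sigma\langle\nu,e\rangle$, and $|M\ell|\le|M\dot x|+\lambda|\sigma|$. By (A) and (P2), some potential $q$ satisfies
$$\beta:=|\dot q|\ge|M\dot x|+|M\ell|+\lambda|\sigma|.$$
With (3.6), this proves (A) for $\mathcal M'$.

For (B), choose $q$ so that it also serves in (B) for the lifted family. By homogeneity we may compute as if $|\dot u|=1$. If $|\sigma|\ge1$, then $\lambda\le\beta$, and $\langle M'\dot u,\dot u\rangle\le K\mu\ll\beta$.

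If $|\sigma|\le1$, then $|\dot x|\le K$, so $\langle M\dot x,\dot x\rangle\ll\beta$. Also
$$\langle M\ell,\ell\rangle=\langle M\dot x,\dot x\rangle-\sigma\langle M\dot x+M\ell,e\rangle\le\langle M\dot x,\dot x\rangle+\beta^2/\lambda.$$
Since $\kappa\le K\lambda$, (3.6) gives
$$\langle M'\dot u,\dot u\rangle\le\max\{0,\langle M\dot x,\dot x\rangle\}+K\min\{\mu,\beta^2/\kappa\}.$$
The minimum is at most $\mu$, and by the geometric mean it is at most $\beta(\mu/\lambda)^{1/4}$. As $\mu\ll\lambda$, for each $\varepsilon$ either $\mu\le\varepsilon^4\lambda$ or $\mu$ is bounded in terms of $\varepsilon$. So the minimum is $\ll\beta$, which proves (B). $\square$

We apply this to Hessians. The hypothesis of the next result follows, with a multiple of the modulus, by adding two instances of (2.3).

**Proposition 3.3.** *Let $f$ be definable and $\mathcal C^2$ on a bounded definable open set $U$. Put $G=\nabla f$ and $\gamma=(1+|G|^2)^{1/2}$. Suppose that for some modulus $\omega$,*
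$$\langle G(x')-G(x),x'-x\rangle\ge-\omega(|x'-x|)\big(\gamma(x)+\gamma(x')\big)|x'-x|\quad\text{for }x,x'\in U.\tag{3.7}$$
*If $G$ is bounded or the structure is polynomially bounded, then $-\nabla^2f/\gamma$ is generically majorized by a finite sum of negligible elementary fields with potentials in $\mathcal P_0$.*

**Proof.** *Bounded gradient.* Use $\mathcal P_0$ and $M=-\nabla^2f$, which suffices because $\gamma\ge1$. Along a path $M\dot x=-\dot G$, so (P2) gives (A).

For (B), work where $\dot x\ne0$ and put $\theta=\dot x/|\dot x|$. Cut, and take as parameter a fixed multiple of the fastest-moving coordinate of $(x,G,\theta)$. Then $|\dot x|,|\dot G|,|\dot\theta|\le1$, and the intervals have bounded length. Put $\rho=-\langle\dot G,\theta\rangle\in[-1,1]$. Cut again so that $d\le1$, $\rho$ is convex or concave, and $|\dot x|$ is monotone.

Fix $s$ with $\rho=\rho(s)>0$, and let $l=\rho\,d(s)/16$. Let $I$ be an interval of length $l$ with endpoint $s$, on the side where $|\dot x|\le|\dot x(s)|$. On $I$ we have $|\dot\rho|\le4/d(s)$. Hence
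$$\langle\dot G(s'),\theta(s'')\rangle\le-\tfrac34\rho+l\le-\tfrac12\rho\quad\text{for }s',s''\in I.$$
Multiply by $|\dot x(s'')|$, integrate over $I\times I$, and compare with (3.7) at the endpoints of $I$. The result is $\rho^2d\le K\omega(|\dot x(s)|)$.

With the bounded potential $p=\sqrt d$, this reads $\rho\le K\omega(|\dot x|)^{1/2}|\dot p|$. The left side of (B) is $\rho/|\dot x|$. It is therefore at most $\varepsilon|\dot p|/|\dot x|$ when $|\dot x|$ is small, and at most $1/|\dot x|\le L(\varepsilon)$ otherwise. So Theorem 3.2 applies.

*Polynomially bounded structure.* First use $\mathcal P_1$ and $M=-\nabla^2f/\gamma$. Property (A) holds because
$$|\dot G|/\gamma\le\big|\tfrac{d}{ds}(G/\gamma)\big|+\big|\tfrac{d}{ds}\log\gamma\big|.$$
For (B), parametrize by a coordinate of $x$, so that $1\le|\dot x|\le\sqrt n$. Keep the intervals where $r:=\langle M\dot x,\dot x\rangle>0$. By (3.1) and further cutting,
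$$|\dot r|\le Kr/d,\qquad|\dot\gamma|+|\dot G|\le K\gamma/d,\qquad|\ddot x|\le K/d.$$
In particular $r\le K/d$.

Fix $s$ and let $l=crd^2$, with $c$ a small constant. On $I=[s,s+l]$ the functions $r,\gamma,d$ stay within a factor $2$ of their values at $s$. Thus for $s',s''\in I$,
$$\langle\dot G(s'),\dot x(s'')\rangle\le-r\gamma/4+K\gamma l/d^2\le-r\gamma/8.$$
Integration and (3.7) give $(rd)^2\le K\omega(\sqrt n\,d)$. Hence $r\ll1/d$, which is (B) for the potential $\log d$. By Theorem 3.2, $M$ is majorized by a sum of negligible elementary fields with potentials in $\mathcal P_1$.

It remains to majorize one such field $E=w\,\nu\otimes\nu$ on $U$ using $\mathcal P_0$. The definable function $t\mapsto\sup\{w\mid|\nabla p|\le t\}$ is $o(t)$. By polynomial boundedness, $w\le K(1+|\nabla p|)^{1-2\delta}$ for some rational $\delta\in(0,\frac12)$. Along a path parametrized by a coordinate, (3.1) gives
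$$|E\dot x|=w\,|\langle\nu,\dot x\rangle|\le K(1+|\dot p|)^{1-2\delta}\le Kd^{2\delta-1}.$$
So $E$ has properties (A) and (B), with a multiple of the bounded potential $d^\delta$. A second application of Theorem 3.2 finishes the proof. $\square$

## 4. Convex Decompositions

We now dominate elementary fields by Hessians of convex functions. All potentials in this section belong to $\mathcal P_0$. Inequalities involving the Hessian of a convex function are inequalities between matrix-valued measures.

We need the decomposition theorem of Kurdyka and Parusiński [15]. Every definable family of subsets of $\mathbb R^k$ splits into finitely many definable families with this property: any two points $u,u'$ of a member are joined within it by an arc of length at most $K|u-u'|$, where $K$ depends only on $k$.

**Theorem 4.1** (Lipschitz decomposition).

(a) *For every potential $p(x,a)$ there are convex functions $h_a$ on $\mathbb R^n$, with a common Lipschitz constant, such that $\nabla^2h_a\ge|\nabla p|\,\nu\otimes\nu$.*

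(b) *Let $f_a:\mathbb R^n\to\mathbb R$ be a definable family of functions with a common Lipschitz constant $L$. Then there are convex functions $h_a$, with a common Lipschitz constant, such that $h_a+f_a$ and $h_a-f_a$ are convex.*

**Proof.** Statement (b) is trivial in dimension $0$. We assume it in dimension $n-1$ and prove both statements in dimension $n$.

*Creases.* Let $Z_a$ be a definable family of nowhere dense sets, with unit normal $\nu$ at $\mathcal H^{n-1}$-almost every point. We claim there are convex functions $k_a$, with a common Lipschitz constant, whose directional derivatives satisfy
$$k_a'(x;\xi)+k_a'(x;-\xi)\ge|\langle\nu(x),\xi\rangle|\quad\text{for all }\xi\text{ and }\mathcal H^{n-1}\text{-a.e. }x\in Z_a.\tag{4.1}$$

Split $Z_a$ according to the largest component of $\nu$, and apply cell decomposition. Up to a set of dimension at most $n-2$, it becomes a bounded number of graphs $x_i=\tau(u)$. Here $u$ lists the other coordinates, and $\tau$ is $\mathcal C^1$ on an open set with $|\nabla\tau|\le\sqrt n$.

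After splitting the bases by [15], the functions $\tau$ have a common Lipschitz constant $K$. Extend them definably to $\mathbb R^{n-1}$ by $\inf_{u'}\{\tau(u')+K|u-u'|\}$. By induction there are uniformly Lipschitz convex functions $\chi$ with $\chi\pm\tau$ convex. Then
$$|x_i-\tau(u)|+\chi(u)=\max\{x_i+(\chi-\tau)(u),\ -x_i+(\chi+\tau)(u)\}$$
is convex and satisfies (4.1) on the graph in question. Summing over the graphs proves the claim.

*Proof of* (a). Let $U_a$ be the open set where $p$ is $\mathcal C^1$ with $\nabla p\ne0$. Apply the claim to the level sets $Z_{a,q}=\{x\in U_a\mid p=q\}$, and normalize $k_{a,q}(0)=0$. Let $\xi$ be a unit vector and $\varphi\ge0$ a test function supported in $U_a$. Integrating (4.1) over the lines parallel to $\xi$ gives
$$\int k_{a,q}\,\partial_\xi^2\varphi\,dx\ \ge\ \int_{Z_{a,q}}\varphi\,\langle\nu,\xi\rangle^2\,d\mathcal H^{n-1}=:J(q).$$
The function $J$ is continuous, and the coarea formula gives $\int J\,dq=\int\varphi\,|\nabla p|\langle\nu,\xi\rangle^2dx$.

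Form the Riemann sums of $q\mapsto k_{a,q}$ over a fixed bounded interval containing the range of $p$. They are convex and uniformly Lipschitz, so a subsequence converges locally uniformly. The limit $h_a$ satisfies the required inequality on $U_a$. Elsewhere it does so by convexity.

*Proof of* (b). Let $U_a$ now be the open set where $f_a$ is $\mathcal C^2$, and $Z_a$ its complement. The matrices $\pm\nabla^2f_a(x)$ form a system with property (A), since $\nabla f_a$ is bounded. By Theorem 3.2 and part (a), there are uniformly Lipschitz convex functions $\tilde h_a$ with $\tilde h_a\pm f_a$ locally convex on $U_a$. Put $h_a=\tilde h_a+2Lk_a$, with $k_a$ from (4.1).

The function $f_a$ is definable and Lipschitz, so it has directional derivatives, and these are $L$-Lipschitz in the direction. Near $\mathcal H^{n-1}$-almost every $x\in Z_a$, the set $Z_a$ is a $\mathcal C^1$ hypersurface on which $f_a$ is $\mathcal C^1$. There $f_a'(x;\cdot)$ is linear on the tangent space, and so
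$$|f_a'(x;\xi)+f_a'(x;-\xi)|\le2L|\langle\nu(x),\xi\rangle|.$$
Almost every line in a given direction meets $Z_a$ in finitely many points, at each of which this estimate and (4.1) hold. On such a line $h_a\pm f_a$ is convex between those points and has nonnegative jumps of slope at them. By continuity it is convex on every line. $\square$

The convex functions just built may have corners. These can be avoided when the field is negligible, because property (A) survives a thickening of the field.

**Theorem 4.2** (smooth correction). *Under the hypotheses of Proposition 3.3, there is a convex $\mathcal C^1$ function $h$ on $\mathbb R^n$ with $\nabla^2f+\gamma\,\nabla^2h\ge0$ on $U$.*

**Proof.** By Proposition 3.3, it suffices to dominate one negligible field $w\,\nu\otimes\nu$, with potential $p$. Let $W$ be the open set where $p$ is $\mathcal C^1$ with $\nabla p\ne0$. For $R>0$ put $E_R=\min\{|\nabla p|,R\}\,\nu\otimes\nu$. Consider the system, with parameter $R$,
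$$\{(y,E_R(x),R)\mid x\in W,\ |y-x|\le1/R\}.$$
Along a family of paths in it, choose $x$ definably. Then
$$|E_R(x)\dot y|\le\big|\tfrac d{ds}p(x)\big|+\big|\tfrac d{ds}R(y-x)\big|.$$
Both $p(x)$ and $R(y-x)$ are bounded, so (A) holds.

By Theorems 3.2 and 4.1(a), there are convex functions, Lipschitz with a constant independent of $R$, whose Hessians dominate $E_R(x)$ on the ball of radius $1/R$ about each $x\in W$. Mollify them at scale $1/R$ and subtract constants. This gives smooth convex functions $h_R$ with
$$h_R(0)=0,\qquad|\nabla h_R|\le K,\qquad\nabla^2h_R\ge E_R\ \text{ on }W.$$

Since $w\ll|\nabla p|$, there are $0=R_0<R_1<\cdots\to\infty$ such that $w\le2^{-j}|\nabla p|$ wherever $|\nabla p|\ge R_j$. Hence $w\,\nu\otimes\nu\le\sum_{j\ge0}2^{-j}E_{R_{j+1}}$. Take $h=\sum_{j\ge0}2^{-j}h_{R_{j+1}}$. The series of gradients converges uniformly, so $h$ is $\mathcal C^1$. $\square$

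**Corollary 4.3.** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and definable in any o-minimal structure. Then $f=g-h$ for finite convex functions $g$ and $h$. One can take $h$ of class $\mathcal C^1$ if and only if $f$ is lower-$\mathcal C^1$. In particular, a definable $\mathcal C^1$ function on $\mathbb R^n$ is a difference of convex $\mathcal C^1$ functions.*

**Proof.** Let $B_j$ be the open ball of radius $j$. Apply Theorem 4.1(b) to a definable Lipschitz extension of $f|_{B_j}$. It gives a convex function $h_j$ with $f+h_j$ convex on $B_j$.

If $f$ is lower-$\mathcal C^1$, Theorem 4.2 gives instead a convex $\mathcal C^1$ function $h_j$ with $f+h_j$ locally convex on the $\mathcal C^2$ locus of $f$ in $B_j$. Since $f$ has a regular subgradient at every point, its slope along a line can only jump upward. As in Theorem 4.1, $f+h_j$ is then convex on $B_j$.

We glue in the manner of [8]. Let $\chi$ be a convex $\mathcal C^1$ function vanishing on $(-\infty,0]$ and having slope $1$ on $[1,\infty)$. For $j\ge4$ choose $a_j>0$ and $b_j$ so that $h_j+a_j|x|^2-b_j$ is at most $0$ on $B_{j-3}$ and at least $1$ on $B_j\setminus B_{j-2}$. The sum
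$$h=h_3+\sum_{j\ge4}\chi(h_j+a_j|x|^2-b_j)$$
is locally finite and convex, and it is $\mathcal C^1$ if the $h_j$ are. The function $f+h$ is convex near every point, hence convex.

Conversely, a finite convex function minus a $\mathcal C^1$ function satisfies (2.3) locally. $\square$

## 5. Criteria for Amenability

For extended-real-valued functions, adding a smooth term cannot repair a nonconvex domain. We use the correction from Theorem 4.2 to bend the coordinates instead.

**Theorem 5.1** (criterion and normal form). *Let $f:\mathbb R^n\to(-\infty,\infty]$ be lower semicontinuous, definable and finite at $\bar x$. Assume that the structure is polynomially bounded, or that $f$ is Lipschitz on its domain near $\bar x$. Then the following are equivalent:*

(a) *$f$ is amenable at $\bar x$;*

(b) *$f$ is subsmooth around $\bar x$, and $\operatorname{dom}f$ is cusp-free at $\bar x$;*

(c) *there are a vector $\bar v$, a $\mathcal C^1$ diffeomorphism $\Psi$ of a neighborhood of $\bar x$ onto an open subset of $\mathbb R^n$, and a proper, lower semicontinuous, convex function $g$, such that*
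$$f(x)=g(\Psi(x))+\langle\bar v,x\rangle\quad\text{for }x\text{ near }\bar x.$$

*When these hold, every $\bar v\notin\partial f(\bar x)$ can be used in* (c).

**Proof.** Proposition 2.6 gives (a)$\Rightarrow$(b). For (c)$\Rightarrow$(a), compose $F=(\Psi,\langle\bar v,\cdot\rangle)$ with the convex function $(y,t)\mapsto g(y)+t$.

Assume (b), and let $C=\operatorname{cl}\operatorname{dom}f$. We work in a small neighborhood of $\bar x$ on which $f$ is bounded below and (2.3) holds.

*Step 1: normals to $C$.* Call $y$ a *horizon limit* at $x$ if $y=\lim\lambda_jv_j$, with $\lambda_j\searrow0$, $v_j\in\partial f(x_j)$ and $x_j\to x$. Multiply (2.3) at $x_j$ by $\lambda_j$ and pass to the limit. First for $x'\in\operatorname{dom}f$, and then for $x'\in C$, this gives
$$\langle y,x'-x\rangle\le\omega(2|x'-x|)\,|y|\,|x'-x|.\tag{5.1}$$
So horizon limits belong to $N(x|C)$.

Conversely, let $y\in N(x|C)$. By [2, Theorem 6.11] there is a $\mathcal C^1$ function $\psi$ with $\nabla\psi(x)=y$ whose maximum over $C$ is attained only at $x$. As $\lambda\searrow0$, minimizers $x_\lambda$ of $\lambda f-\psi$ on a small closed ball about $x$ tend to $x$. Moreover $\nabla\psi(x_\lambda)/\lambda\in\partial f(x_\lambda)$. So $y$ is a horizon limit.

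Thus (5.1) holds for all normals. It follows that $N(\cdot|C)$ has closed graph near $\bar x$. Hence $C$ is Clarke regular there, and $T(x|C)$ is the polar of $N(x|C)$.

*Step 2: reduction to full dimension.* Let $k=\dim T(\bar x|C)=\dim_{\bar x}C$. If $k=0$, then $\bar x$ is isolated in $\operatorname{dom}f$ and everything is trivial. If $k>0$, then $\partial f(\bar x)\ne\mathbb R^n$, since otherwise every vector would be a horizon limit. Fix any $\bar v\notin\partial f(\bar x)$. Subtracting $\langle\bar v,\cdot\rangle$ preserves the hypotheses, so assume $\bar v=0$.

Let $\Lambda(x)$ be the largest subspace contained in $N(x|C)$. For $x\in C$ near $\bar x$, its dimension is $n-\dim T(x|C)\ge n-k$. The closed graph gives the reverse inequality, and then the continuity of $\Lambda$.

Write $x=(u,w)\in\Lambda(\bar x)^\perp\times\Lambda(\bar x)$. Then $\Lambda(x)$ consists of the vectors $(-A(x)^*z,z)$, for a continuous matrix function $A$. Applying (5.1) to these vectors gives
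$$|w'-w-A(x)(u'-u)|\le K\omega(2|x'-x|)\,|x'-x|\quad\text{for }x,x'\in C.$$
On a small compact neighborhood of $\bar x$ in $C$, this implies $|x'-x|\le K|u'-u|$. That neighborhood is therefore a graph $w=\zeta(u)$ over a compact definable set $C'$. The same estimate is the hypothesis of Whitney's extension theorem [16], so $\zeta$ extends to a $\mathcal C^1$ mapping.

Define $f^\flat(u)=f(u,\zeta(u))$ on $C'$, and $f^\flat=\infty$ elsewhere. This function is definable and lower semicontinuous, and near $\bar x$
$$f(u,w)=f^\flat(u)+\delta_{\{0\}}(w-\zeta(u)).$$
If $v\in\partial f^\flat(u)$, then $(v,0)\in\partial f(u,\zeta(u))$. So $f^\flat$ is subsmooth around $\bar u$, and $0\notin\partial f^\flat(\bar u)$. It is Lipschitz on its domain if $f$ is, and its domain has a $k$-dimensional tangent cone at $\bar u$.

A normal form $g^\flat\circ\Psi^\flat$ for $f^\flat$ gives one for $f$, with $\Psi(u,w)=(\Psi^\flat(u),w-\zeta(u))$. We may therefore assume $k=n$, so that $N(\bar x|C)$ is pointed.

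*Step 3: a uniform descent direction.* Let $\Gamma$ be the compact set of limits of $v_j/(1+|v_j|)$, with $v_j\in\partial f(x_j)$ and $x_j\to\bar x$. By (2.3), lower semicontinuity and Step 1, it consists of the unit vectors of $N(\bar x|C)$ and of positive multiples of vectors in $\partial f(\bar x)$.

The set $\partial f(\bar x)$ is convex, omits $0$, and is stable under adding vectors of the pointed cone $N(\bar x|C)$. Hence $0\notin\operatorname{co}\Gamma$. By separation there are a unit vector $e$ and $c>0$ such that, for $x$ near $\bar x$,
$$\langle v,e\rangle\le-c(1+|v|)\quad\text{for all }v\in\partial f(x).\tag{5.2}$$

Also $e\in\operatorname{int}T(\bar x|C)$. By Rockafellar's theorem [17], $C$ is then locally the whole space or the epigraph of a Lipschitz function in the direction $e$. In either case $C=\{\varphi\le0\}$ near $\bar x$, where $\varphi$ is definable and Lipschitz, and $\varphi(x+se)=\varphi(x)-s$.

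If $\bar x\in\operatorname{int}C$, take $\varphi$ affine. Otherwise put $\hat x=x+\varphi(x)e$. Every $y\in\partial\varphi(x)$ has $\langle y,e\rangle=-1$ and $y\in N(\hat x|C)$, and
$$\varphi(x')-\varphi(x)-\langle y,x'-x\rangle=-\langle y,\hat x'-\hat x\rangle.$$
By (5.1), $\varphi$ is subsmooth. After decreasing $c$, it satisfies (5.2) too.

At interior points of $C$ there are no nonzero horizon limits. So the subgradients of $f$ are locally bounded on $\operatorname{int}C$, and $f$ is finite and locally Lipschitz there [18, Theorem 1.7.3]. By taking limits of gradients in (2.3), we see that $f$ has a regular subgradient at each such point. The same is true of $\varphi$ everywhere near $\bar x$.

*Step 4: the coordinates.* Apply Theorem 4.2 near $\bar x$ to $f$ on its $\mathcal C^2$ locus in $\operatorname{int}C$, and to $\varphi$ on its $\mathcal C^2$ locus. This is the only use of the alternative assumed in the theorem. Let $h$ be the sum of the two corrections, minus a linear function chosen so that $\nabla h(\bar x)=0$. Put
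$$\Psi(x)=x+(4/c)\,h(x)\,e.$$
Choose a small neighborhood $V$ of $\bar x$ that $\Psi$ maps diffeomorphically onto an open ball $B$, and on which $(4/c)|\langle\nabla h,e\rangle|\le\frac12$. Put $g=f\circ\Psi^{-1}$ on $B$.

Let $f$ be $\mathcal C^2$ near $x\in V$, with $v=\nabla f(x)$. By (5.2),
$$\sigma:=\frac{-(4/c)\langle v,e\rangle}{1+(4/c)\langle\nabla h(x),e\rangle}\ \ge\ 2(1+|v|).$$
By Theorem 4.2, $f+\sigma h$ is then convex near $x$. Its gradient $z=v+\sigma\nabla h(x)$ at $x$ satisfies $(4/c)\langle z,e\rangle=-\sigma$. Thus for $x'$ near $x$,
$$f(x')-f(x)\ \ge\ \langle z,x'-x\rangle-\sigma\big(h(x')-h(x)\big)\ =\ \langle z,\Psi(x')-\Psi(x)\rangle.$$
So $g$ has a local affine support at every point of the image of the $\mathcal C^2$ locus, and is locally convex on that image.

The rest of $\Psi(V\cap\operatorname{int}C)$ has finite $\mathcal H^{n-1}$ measure. Almost every line in a given direction therefore meets it in finitely many points. At these points $g$ has a regular subgradient, so its slope can only jump upward. Hence $g$ is convex on every convex open subset of $\Psi(V\cap\operatorname{int}C)$.

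The same argument shows that $\varphi\circ\Psi^{-1}$ is convex on $B$. So the set $\Psi(V\cap\operatorname{int}C)=\{\varphi\circ\Psi^{-1}<0\}$ is itself convex.

Finally, let $x\in V\cap\operatorname{dom}f$, and let $s>0$ be small. Then $x+se\in\operatorname{int}C$, and (2.3) and (5.2) at that point give $f(x+se)\le f(x)$. Thus, over $B$, the epigraph of $g$ is the closure of its convex part lying over $\Psi(V\cap\operatorname{int}C)$. So $g$ is convex on $B$. Redefining it as $\infty$ outside a small closed ball about $\Psi(\bar x)$ gives (c). $\square$

Condition (b) can be expressed by a first-order formula in the graph of $f$. By Tarski's theorem, amenability at a rational point is therefore decidable for lower semicontinuous semialgebraic functions given by rational data.

**Corollary 5.2** (sets). *For a closed set $C$ definable in any o-minimal structure, and $\bar x\in C$, the following are equivalent:*

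(a) *$C$ is amenable at $\bar x$;*

(b) *$C$ is subsmooth around $\bar x$ and cusp-free at $\bar x$;*

(c) *near $\bar x$, $C$ is the inverse image of a closed convex set under a $\mathcal C^1$ diffeomorphism.*

**Proof.** Apply Theorem 5.1 to $\delta_C$, which is Lipschitz on its domain. $\square$

Recent work replaces (2.1) by an error bound; see Mohammadi and Mordukhovich [19]. For definable sets we can say exactly which new sets this admits.

**Corollary 5.3** (error bounds). *Let $C=F^{-1}(D)$ be definable, where $F$ is $\mathcal C^1$ and $D$ is closed and convex. Suppose that $\operatorname{dist}(x,C)\le K\operatorname{dist}(F(x),D)$ for $x$ near $\bar x\in C$. Then $C$ has a local representation satisfying (2.1) if and only if it is cusp-free at $\bar x$.*

**Proof.** A unit vector of $N(x|C)$ is a regular subgradient of $\operatorname{dist}(\cdot,C)$ at $x$. For $x$ near $\bar x$, it is therefore also one of the amenable function $K\operatorname{dist}(F(\cdot),D)$. Inequality (2.3) for this function, with $x,x'\in C$, shows that $C$ is subsmooth around $\bar x$. Now apply Corollary 5.2. $\square$

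Examples 2.4 and 2.5 show that the cusp condition is needed, and that Clarke regularity cannot replace subsmoothness. The last two examples concern the standing hypotheses of Theorem 5.1.

**Example 5.4.** *Without definability, an amenable set need not be convex in any $\mathcal C^1$ coordinates.*

The set $\{(u,t)\mid t\ge|u^3\sin(1/u)|\}$ is given by two $\mathcal C^1$ inequalities satisfying (2.1) at the origin. Its corners at $u=1/(j\pi)$ have exterior angles comparable to $1/j$. A $\mathcal C^1$ diffeomorphism changes these angles by bounded factors, whereas the exterior angles of a planar convex set are summable.

**Example 5.5.** *In every structure that is not polynomially bounded, some lower semicontinuous definable function satisfies* (b) *but not* (c) *of Theorem 5.1.*

Such a structure defines the logarithm, by Miller's theorem [20]. Near $0$, let $\rho(u)=|u|/\log(1/|u|)$, a $\mathcal C^1$ function with $\rho(0)=\rho'(0)=0$. For $t\ge0$ put
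$$f(u,t)=\max\{-1,\,-t/\rho(u)\}\quad(u\ne0),\qquad f(0,t)=-1,$$
and let $f=\infty$ for $t<0$. The domain is a half-plane near the origin, so it is cusp-free.

To check (2.3), let $x=(u,t)$ with $u\ne0$ and $0\le t\le\rho(u)$. Let $v_0$ be the gradient of $-t/\rho(u)$ at $x$, and let $x'=(u',t')\in\operatorname{dom}f$. Since $t'\ge-f(x')\rho(u')$,
$$\rho(u)\big[f(x')-f(x)-\langle v_0,x'-x\rangle\big]\ \ge\ f(x)\rho'(u)(u'-u)-f(x')\big(\rho(u')-\rho(u)\big).$$
The right side is uniformly $o(|x'-x|)$, because $\rho'(0)=0$ and $f$ is continuous on its domain away from the origin. Every $v\in\partial f(x)$ has the form $\lambda v_0-(0,\eta)$, with $\lambda\in[0,1]$ and $\eta\ge0$. Here $\lambda<1$ only if $f(x)=-1$, and $\eta>0$ only if $t=0$. As $|v|\ge\lambda/\rho(u)$, (2.3) follows. At the other points of the domain it is immediate.

Suppose (c) held at the origin, normalized so that $\Psi(0)=0$ and $\nabla\Psi(0)=I$. Then $\operatorname{dom}g$ is locally the epigraph of a convex $\mathcal C^1$ function $\tau$ with $\tau(0)=\tau'(0)=0$. As $u\searrow0$ with $0\le\sigma\le u$,
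$$g(u,\tau(u)+\sigma)=\max\{-1,-\sigma/\rho(u)\}+o(1).$$
At the midpoint of $0$ and $(2u,\tau(2u))$, convexity gives $g\le-\frac12+o(1)$. Hence for small $u>0$,
$$\frac{\tau(2u)}{2u}-\frac{\tau(u)}u\ \ge\ \frac1{3\log(1/u)}.$$
Summing over $u=2^{-j}$ gives a contradiction.
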